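\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\winner}{\ensuremath{\alpha^*}\xspace}
\newcommand{\STF}{\textup{STF}\xspace}
\newcommand{\IC}{\textup{\textsc{Interval Clearing}}\xspace}
\newcommand{\best}{\operatorname{top}}
\newcommand{\defprob}[3]{\begin{center}\fbox{\parbox{0.94\textwidth}{%
  #1\\[2pt]\textbf{Input:} #2\\\textbf{Question:} #3}}\end{center}}

\title{On Controlling Knockout Tournaments\\ Under Conflicting Rankings}
\author{Claude}
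\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Simultaneous Tournament Fixing}, one seeding of an $n$-player knockout tournament has to make a favorite win under each of $m$ predictions of the match outcomes, called scenarios. The known fixed-parameter algorithm needs the scenarios to agree on almost every match. We ask what happens when each scenario is nearly acyclic but the scenarios disagree arbitrarily. Suppose first that each scenario ranks the favorite's opponents linearly. We solve the problem in polynomial time for two such scenarios. For three, we show that the Exponential Time Hypothesis excludes time $n^{o(\log n)}$. This is tight: time $n^{\bigoh(\log n)}$ suffices for any fixed number of scenarios of bounded feedback vertex set number. In contrast, the problem is fixed-parameter tractable parameterized by $m$ and the largest feedback \emph{arc} set number of a scenario, with no assumption of agreement.
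\end{abstract}

\section{Introduction}

In a single-elimination (SE) tournament, $n$ players are placed at the leaves of a perfect binary tree, and at each inner node the winners of the two subtrees play a match. The placement is called a seeding, and it can decide who becomes champion. \textsc{Tournament Fixing} (TF) asks whether a designer who knows the outcome of every possible match can choose a seeding under which a favorite player \winner wins. The outcomes are given as a tournament digraph.

TF is NP-hard~\cite{Aziz18}, but it becomes tractable when the digraph is close to a ranking. It is fixed-parameter tractable (FPT) parameterized by the feedback arc set (FAS) number~\cite{RS17,GRSZ18}, and even by the smaller feedback vertex set (FVS) number~\cite{Zehavi23}.

To handle imperfect information, Bla\v{z}ej, Gupta, Ramanujan and Strulo~\cite{BGRS24} introduced \textsc{Simultaneous Tournament Fixing} (\STF). Here the designer has $m$ tournament digraphs, which we call \emph{scenarios}, and needs one seeding that works in all of them. They proved that \STF is FPT parameterized by two quantities together: the number of matches on which the scenarios disagree, and the FAS number of the digraph of common arcs. They also showed that neither parameter suffices alone. Both of their reductions, however, use a scenario that is already hard by itself. This leaves a question that, to our knowledge, has not been considered.
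\begin{quote}
\emph{If every scenario is close to a ranking, but the rankings are unrelated, how hard is it to find a seeding that wins in all of them?}
\end{quote}

\paragraph*{Our contributions}
Call a scenario \emph{ranked} if it becomes acyclic when \winner is deleted. The opponents are then linearly ordered by strength, while the favorite's own results are arbitrary. A ranked scenario has FVS number at most one. Assuming the Exponential Time Hypothesis (ETH), we determine the complexity of \STF for every fixed number of ranked scenarios.
\begin{itemize}
\item With at most \emph{two} ranked scenarios, \STF is solvable in polynomial time (Theorem~\ref{thm:two}).
\item With \emph{three} ranked scenarios, \STF has no $n^{o(\log n)}$-time algorithm unless ETH fails (Theorem~\ref{thm:three}).
\item With $m$ scenarios of FVS number at most $k$, where $k\ge1$, \STF is solvable in time $n^{\bigoh(mk\log n)}$ (Theorem~\ref{thm:fvs}).
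\end{itemize}
So for all fixed $m\geq 3$ and $k\geq 1$, the exponent $\log n$ is optimal under ETH up to a constant factor. Under the same hypothesis, these cases are neither in P nor NP-hard.

The answer changes if closeness to a ranking is measured in arcs. When every scenario has FAS number at most $k$, where $k\ge1$, we solve \STF in time $(mk)^{\bigoh(mk)}n^{\bigoh(1)}$ (Theorem~\ref{thm:fas}). The parameter $m$ is needed: without it the problem is NP-hard already for $k=1$ (Lemma~\ref{lem:nphard}).

\textbf{Implications for TF:}
For one scenario, the FAS number and the FVS number both give running time $k^{\bigoh(k)}n^{\bigoh(1)}$~\cite{GRSZ18,Zehavi23}. Our results separate the two parameters. The first bound extends to any fixed number of scenarios. Under ETH the second does not extend to three scenarios, even if the degree of the polynomial may depend on $k$.

\textbf{Implications for STF:}
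If distinct scenarios disagree on $k_1$ matches and their common arcs have FAS number $k_2$, then $m\le 2^{k_1}$ and each scenario has FAS number at most $k_1+k_2$. Hence Theorem~\ref{thm:fas} implies the fixed-parameter tractability proved in~\cite{BGRS24}. It also covers scenarios that disagree on almost every match.

\paragraph*{Motivation for the model}
A designer may have a few forecasts, say from different rating systems or for different playing conditions. Each forecast may be almost consistent, and yet two of them can differ on quadratically many pairs. Even moving one player from the top of a ranking to the bottom changes $n-1$ arcs. It is therefore natural to measure each scenario against its own ranking. Ranked scenarios model the case in which head-to-head information is available for the favorite and ratings are used for everyone else.

\subsection{Related work}

The computational study of seeding goes back to Vu, Altman and Shoham~\cite{VAS09}. The first FPT algorithm for the FAS number is due to Ramanujan and Szeider~\cite{RS17}, and was followed by a faster algorithm~\cite{GRSZ18} and a polynomial kernel~\cite{GSSZ19}. More recently, Wang et al.~\cite{WPLX26} and Liu et al.~\cite{LPWX26} showed that TF is FPT in the in-degree and in the out-degree of the favorite. The latter paper also proves NP-hardness when both neighborhoods of the favorite are acyclic. All of these results concern one scenario. Other notions of robustness include perturbed winning probabilities~\cite{CIT16}, redundant brackets~\cite{EMZ25}, and uncertain outcomes in challenge-the-champ tournaments~\cite{BCGJS26}.

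We use several existing ideas. The player types and the subtree spanned by the exceptional players in Section~\ref{sec:many} come from~\cite{RS17,BGRS24}. Splitting a formula into blocks of square-root size is a standard route to lower bounds for problems solvable in time $n^{\bigoh(\log n)}$; see~\cite{MV88,PY96} for early work on such problems. A favorite who beats exactly $\log n$ players already appears in the reduction of Aziz et al.~\cite{Aziz18}. The exchange argument at the start of Lemma~\ref{lem:complete} is a version of Glover's greedy matching rule~\cite{Glover67}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The set of players is $N$, with $|N|=n=2^r$, and $T$ is the perfect binary tree with $n$ leaves. A \emph{seeding} is a bijection from the leaves of $T$ to $N$. A \emph{scenario} is a tournament digraph on $N$, in which an arc $uv$ means that $u$ beats $v$. Given a seeding and a scenario, the winner at a leaf is its player, and the winner at an inner node is whichever of the winners at its two children beats the other. The winner at the root \emph{wins} the tournament.

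\defprob{\textsc{Simultaneous Tournament Fixing} (\STF)}
{Scenarios $D_1,\dots,D_m$ on $N$ and a player $\winner\in N$.}
{Is there a seeding under which \winner wins in every $D_i$?}

The \emph{FAS number} of a scenario is the least number of arcs whose reversal makes it acyclic. Its \emph{FVS number} is the least number of vertices whose deletion does so. Let $U=N\setminus\{\winner\}$, and let $G_i\subseteq U$ be the set of players that \winner beats in $D_i$.

\begin{definition}
A scenario $D_i$ is \emph{ranked} if $D_i-\winner$ is acyclic. In that case, for a non-empty $S\subseteq U$, let $\best_i(S)$ be the player of $S$ who beats all its other players in $D_i$. When all scenarios are ranked, $S$ is \emph{good} if $\best_i(S)\in G_i$ for every $i\in[m]$. A \emph{good partition} is a partition of $U$ into good \emph{blocks} $S_0,\dots,S_{r-1}$ with $|S_j|=2^j$.
\end{definition}

The subtrees hanging off the path from \winner to the root have $2^0,\dots,2^{r-1}$ leaves. In a ranked scenario $D_i$, such a subtree with player set $S$ is won by $\best_i(S)$, however it is seeded. This gives the following reformulation.

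\begin{observation}\label{obs:partition}
An instance of \STF with ranked scenarios is a yes-instance if and only if it has a good partition.
\end{observation}

ETH asserts that for some $\delta>0$, \textsc{3-SAT} on $\nu$ variables cannot be solved in time $\bigoh(2^{\delta\nu})$. We use the following consequence of the Sparsification Lemma.

\begin{proposition}[\cite{IPZ01}]\label{prop:eth}
Unless ETH fails, \textup{\textsc{3-SAT}} with at most $\nu$ variables and at most $\nu$ clauses cannot be solved in time $2^{o(\nu)}$.
\end{proposition}

\section{The Algorithm for Two Ranked Scenarios and its Analysis}

\begin{theorem}\label{thm:two}
\STF with two ranked scenarios can be solved in polynomial time.
\end{theorem}

We view each $p\in U$ as a point $(x(p),y(p))\in[n-1]^2$ whose coordinates are its ranks in the two scenarios, with larger meaning stronger. No two points have the same $x$-coordinate or the same $y$-coordinate. For a non-empty $S\subseteq U$, let $a(S)$ and $b(S)$ be its largest $x$- and $y$-coordinates. In a good partition, the players $\best_1(S_j)$ are the \emph{$x$-leaders} and the players $\best_2(S_j)$ are the \emph{$y$-leaders}. There are at most $2r$ \emph{leaders} in total.

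Once the leaders of each block are known, the remaining players can be distributed by bipartite matching. There are two obstacles to guessing them: the set of leaders can be chosen in $n^{\Theta(\log n)}$ ways, and a given set can be distributed over the blocks in up to $n^{\Theta(\log\log n)}$ ways. We deal with these in turn.

\subsection{Finding the set of leaders}

A good partition is \emph{optimal} if it maximizes $\Phi=\sum_j\bigl(a(S_j)+b(S_j)\bigr)$. We need two exchange properties of optimal partitions.

\begin{lemma}\label{lem:quadrant}
Fix an optimal partition. Let $P=\{p,q\}$ be a good set containing no leader, where $p=\best_1(P)$ and $q=\best_2(P)$, possibly with $p=q$. Then the quadrant
\[
Q(P)=\{w\in U: x(w)\le x(p),\ y(w)\le y(q)\}
\]
contains no leader outside $S_0$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the blocks containing $p$ and $q$, respectively. We first show that
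\begin{equation}\label{eq:dominate}
a(A),a(B)>x(p)\qquad\text{and}\qquad b(A),b(B)>y(q).
\end{equation}
As $p$ and $q$ are not leaders, $a(A)>x(p)$ and $b(B)>y(q)$. This settles the case $A=B$. If $A\ne B$, consider exchanging $p$ and $q$. Then $\best_1(A)$ is unchanged, and $\best_2(A)$ is either unchanged or rises to $q\in G_2$. Symmetrically, $\best_2(B)$ is unchanged, and $\best_1(B)$ is either unchanged or rises to $p\in G_1$. The new partition is good, so by optimality neither rise occurs. This proves~\eqref{eq:dominate}. In particular, replacing $p$ or $q$ by points of $Q(P)$ does not change the leaders of $A$ and $B$.

Suppose that $\ell\in Q(P)$ is a leader of a block $S\neq S_0$. By symmetry, assume it is an $x$-leader. Then $a(S)<x(p)$, so $S\notin\{A,B\}$. If $b(S)>y(q)$, then $\ell$ is not the $y$-leader of $S$. Exchanging $\ell$ and $p$ makes $p$ the $x$-leader of $S$ and preserves its $y$-leader. Otherwise $S\subseteq Q(P)$. Since $|S|\geq2$, we can exchange $P$ with $|P|$ points of $S$, after which $p$ and $q$ are the leaders of $S$. In both cases the partition stays good and $\Phi$ increases, a contradiction.
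\end{proof}

The \emph{$y$-depth} of a point $p$ is the number of $y$-leaders $w$ with $y(w)>y(p)$. The \emph{$x$-depth} is defined symmetrically.

\begin{lemma}\label{lem:slab}
Fix an optimal partition. Let $u,\ell\in G_1\setminus G_2$ have the same $y$-depth, with $x(u)>x(\ell)$. If $\ell$ is an $x$-leader, then so is $u$. The same holds with the two scenarios interchanged.
\end{lemma}

\begin{proof}
Neither point is a $y$-leader. Suppose $u$ is not an $x$-leader either. The two points lie in different blocks, since $x(u)>x(\ell)$. Exchange them. The same $y$-leaders lie above both, so no $y$-leader changes. The former block of $u$ keeps its $x$-leader, and the former block of $\ell$ gets the stronger $x$-leader $u\in G_1$. This contradicts optimality.
\end{proof}

Lemma~\ref{lem:slab} locates $x$-leaders in terms of $y$-leaders, and vice versa. The next proof uses Lemma~\ref{lem:quadrant} to break this circularity.

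\begin{lemma}\label{lem:leaders}
In polynomial time one can list subsets of $U$, each of size at most $2r$, so that the set of leaders of every optimal partition is on the list.
\end{lemma}

\begin{proof}
We first run a sweep that depends only on the input. Each point $p$ has two \emph{events}, $(p,1)$ and $(p,2)$. The events $(p,1)$ wait in one queue in decreasing order of $x(p)$, and the events $(p,2)$ wait in another in decreasing order of $y(p)$. Initially no point is marked. An event $(p,i)$ at the head of its queue is \emph{ready} if $p$ is marked, or $p\notin G_i$, or the other event of $p$ has been processed. While some head is ready, we process it and remove it from its queue, preferring the first queue. Once one queue is empty, the head of the other is always ready.

Suppose that neither head, $(p,1)$ or $(q,2)$, is ready. Then $p\in G_1$ and $q\in G_2$ are unmarked, and neither has a processed event. We mark them, record the \emph{pair} $\{p,q\}$ (possibly $p=q$), and continue. At that moment every point $w$ with no processed event satisfies $x(w)\le x(p)$ and $y(w)\le y(q)$. Thus the completed sweep has the following properties.
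\begin{enumerate}
\item[(i)] The recorded pairs $P_1,P_2,\dots$ are disjoint good sets, and $P_{j}\subseteq Q(P_i)$ for $j>i$.
\item[(ii)] If $p\in G_1$ is never marked, then $(p,2)$ is processed before $(p,1)$, and hence $p\notin G_2$. The symmetric statement holds for $G_2$.
\end{enumerate}

Now fix an optimal partition. By (i) and Lemma~\ref{lem:quadrant}, if a pair contains no leader, then no later pair contains a leader outside $S_0$. So every marked leader outside $S_0$ lies in one of the first $2r$ pairs. The \emph{code} of the partition consists of:
\begin{itemize}
\item the player in $S_0$;
\item for each point in the first $2r$ pairs, whether it is an $x$-leader and whether it is a $y$-leader;
\item for $0\le d\le r$, the number $c^1_d$ of unmarked $x$-leaders of $y$-depth $d$, and the number $c^2_d$ of unmarked $y$-leaders of $x$-depth $d$.
\end{itemize}
Each of the two sequences has sum at most $r$, so it has at most $\binom{2r+1}{r}\le4^r$ possible values. There are therefore at most $n\cdot 4^{4r}\cdot4^{2r}=n^{\bigoh(1)}$ codes.

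We recover the leaders from the code by replaying the sweep. At event $(p,1)$ we decide whether $p$ is an $x$-leader, and at event $(p,2)$ whether it is a $y$-leader. By symmetry, consider $(p,1)$, and assume that all earlier decisions were correct. If $p$ is marked, the code gives the answer. If $p\notin G_1$, the answer is no.

In the remaining case, $(p,2)$ has been processed by (ii), so we know the $y$-depth $d$ of $p$. We have also found all unmarked $x$-leaders to the right of $p$, along with their $y$-depths. If $c_d^1$ of them have $y$-depth $d$, then $p$ is not an $x$-leader. If fewer do, then some unmarked $x$-leader $\ell$ of $y$-depth $d$ has $x(\ell)\le x(p)$. Both $\ell$ and $p$ belong to $G_1\setminus G_2$ by (ii). So either $p=\ell$ or Lemma~\ref{lem:slab} applies, and $p$ is an $x$-leader.

We run this decoding on every possible code and keep the outputs of size at most $2r$.
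\end{proof}

\subsection{Assembling the blocks}

Fix $L\subseteq U$ with $|L|\le 2r$, and let $W=U\setminus L$. We search for a good partition by dynamic programming over a polynomial family of subsets of $U$.

\begin{definition}[Staircases]
Let $X=\{x(p):p\in L\}\cup\{n\}$ and $Y=\{y(p):p\in L\}$. A \emph{staircase} is a set that, for some $z\in\{0,\dots,n\}$, is a union of sets of the form
\[
\{p\in W: x(p)\le a,\ y(p)\le b\},\qquad a\in X,\quad b\in Y\cup\{z\}.
\]
The family $\mathcal F$ consists of the singletons of $U$ and all sets $(Z\setminus Z')\cup L'$, where $Z$ and $Z'$ are staircases and $L'\subseteq L$.
\end{definition}

For fixed $z$, a staircase is described by a monotone path in a grid with at most $2r+1$ rows and columns. So there are at most $(n+1)2^{4r+2}$ staircases, and $\mathcal F$ can be listed in polynomial time. Note that $\emptyset$ and $W$ are staircases.

A \emph{state} is a tuple $(F,J,u,v)$ with $F\in\mathcal F$, $J\subseteq\{0,\dots,r-1\}$ and $u,v\in U\cup\{\bot\}$. It asserts that $F$ can be partitioned into one good set of size $2^j$ for each $j\in J$ and a \emph{remainder} $R$ with $\best_1(R)=u$ and $\best_2(R)=v$. Here $\best_i(\emptyset)=\bot$, which counts as weaker than every player. We derive states by three rules.
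\begin{description}
\item[Start.] Derive $(\emptyset,\emptyset,\bot,\bot)$, and $(\{p\},\emptyset,p,p)$ for every $p\in U$.
\item[Merge.] Suppose $(F,J,u,v)$ and $(F',J',u',v')$ have been derived, $F\cap F'=\emptyset$, $J\cap J'=\emptyset$ and $F\cup F'\in\mathcal F$. Derive $(F\cup F',J\cup J',u'',v'')$, where $u''$ is the stronger of $u,u'$ in $D_1$ and $v''$ is the stronger of $v,v'$ in $D_2$.
\item[Close.] Suppose $(F,J,u,v)$ has been derived, $u\in G_1$, $v\in G_2$, and $|F|-\sum_{i\in J}2^i=2^j$ for some $j\notin J$. Derive $(F,J\cup\{j\},\bot,\bot)$.
\end{description}
There are polynomially many states, so all derivable states can be computed in polynomial time. By induction, the assertion of every derived state is true. In particular, if the \emph{final state} $(U,\{0,\dots,r-1\},\bot,\bot)$ is derived, then a good partition exists.

\begin{lemma}\label{lem:complete}
If some good partition has all its leaders in $L$, then the final state is derivable.
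\end{lemma}

\begin{proof}
Let $B_1,\dots,B_h$ be the blocks that meet $W$, in increasing order of $a_t=a(B_t)$, and let $b_t=b(B_t)$. Keeping the leaders of each block and its intersection with $L$ fixed, choose the partition to minimize $\sum_t\sum_{p\in B_t\cap W}t\cdot y(p)$. Let $l_t$ be the smallest $y$-coordinate in $B_t\cap W$, and let $I_t=[l_t,b_t]$. We claim that
\begin{equation}\label{eq:first}
\text{each $p\in W$ lies in $B_t$ for the least $t$ with $x(p)\le a_t$ and $y(p)\in I_t$.}
\end{equation}
The index $t$ of the block of $p$ satisfies both conditions. Suppose some $s<t$ does too, and let $p'$ be the lowest point of $B_s\cap W$. Then $y(p')<y(p)$ and $x(p')<a_s<a_t$. Exchanging $p$ and $p'$ changes no leader and changes the sum by $(s-t)(y(p)-y(p'))<0$. This proves~\eqref{eq:first}.

\emph{A tree on the blocks.}
Set $a_0=0$, $a_{h+1}=n$, $l_{h+1}=1$, $I_{h+1}=[1,n]$ and $B_{h+1}=\emptyset$. For $t\in[h+1]$, call the vertical segment $\{a_t\}\times I_t$ \emph{wall $t$}. Release a particle from each $p\in W$. It moves to the right, and whenever it hits a wall $t\le h$, it slides down to height $l_t$ and moves on. It stops at wall $h+1$.

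Define the \emph{parent} of $s\le h$ as the least $t>s$ with $l_s\in I_t$. This gives a tree rooted at $h+1$. By~\eqref{eq:first}, a particle from $B_s\cap W$ hits exactly wall $s$ and the walls of its ancestors. Let $F_t$ be the union of the blocks $B_s$ over all descendants $s$ of $t$, including $t$. Then the particles that hit wall $t$ are exactly those from $F_t\cap W$.

\emph{Particles define staircases.}
For $t\in[h+1]$ and $z\in\{0,\dots,n\}$, let $Z(t,z)$ be the set of $p\in W$ with $x(p)\le a_t$ whose particle arrives at the line $x=a_t$ at height at most $z$. Passing the line $x=a_s$ changes a height $y$ to $f_s(y)$, where we set
\[
f_s(y)=\begin{cases}l_s&\text{if }y\in I_s,\\ y&\text{otherwise,}\end{cases}
\qquad\qquad
g_s(z)=\begin{cases}b_s&\text{if }z\in I_s,\\ z&\text{otherwise.}\end{cases}
\]
Checking the cases $z<l_s$, $z\in I_s$ and $z>b_s$ shows that $f_s(y)\le z$ if and only if $y\le g_s(z)$. Put $z_t=z$ and $z_s=g_s(z_{s+1})$ for $s<t$. A point $p\in W$ with $a_{s-1}<x(p)\le a_s$ and $s\le t$ then belongs to $Z(t,z)$ if and only if $y(p)\le z_s$. Since $z_1\ge\dots\ge z_t$ and all these values lie in $Y\cup\{z\}$, the set $Z(t,z)$ is a staircase.

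\emph{The derivation.}
Let $J_t=\{j:S_j\subseteq F_t\}$. We derive $(F_t,J_t,\bot,\bot)$ by induction on $t$. Consider the following \emph{pieces}: the singleton $\{p\}$, of height $y(p)$, for each $p\in B_t\cap W$, and the set $F_s$, of height $l_s$, for each child $s$ of $t$. All particles from a piece hit wall $t$ at the height of that piece. The heights are distinct, being $y$-coordinates of distinct points.

Each piece has a derived state, by Start or by induction. Beginning with the empty state, merge the pieces in increasing order of height. The union of the pieces of height at most $z\in I_t$ meets $W$ in exactly
\[
Z(t,z)\setminus Z(t,l_t-1),
\]
so it belongs to $\mathcal F$, and every merge is allowed. Next, merge the points of $B_t\cap L$ one at a time. This does not change the intersection with $W$, so these merges are allowed too. The set is now $F_t$ and the remainder is $B_t$. If $t\le h$, we finish by applying Close.

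Finally, $W\subseteq F_{h+1}$, and every subset of $U$ containing $W$ is in $\mathcal F$. For each block contained in $L$, we merge its points one at a time and apply Close. This yields the final state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Run the dynamic program for every set $L$ listed by Lemma~\ref{lem:leaders}, and accept if some run derives the final state. This takes polynomial time. If we accept, a good partition exists. Conversely, if a good partition exists, then so does an optimal one. Its set of leaders is on the list, and we accept by Lemma~\ref{lem:complete}. Observation~\ref{obs:partition} completes the proof.
\end{proof}

\section{The Lower Bound for Three Ranked Scenarios}

\begin{theorem}\label{thm:three}
Unless ETH fails, \STF with three ranked scenarios cannot be solved in time $n^{o(\log n)}$.
\end{theorem}

By repeating a scenario, the bound extends to every fixed $m\ge3$. The reduction passes through a process with $q$ steps. In step $i$, a \emph{batch} (a multiset) of closed intervals with integer endpoints arrives. We then choose an integer \emph{pin} $v_i$, which removes all intervals that are currently present and contain it. Intervals that have arrived and have not been removed are \emph{pending}. A pin has no effect on later batches.

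\defprob{\IC}
{Batches $\mathcal I_1,\dots,\mathcal I_q$, pairwise disjoint non-empty intervals of integers $V_1,\dots,V_q$ (the \emph{windows}), and integer \emph{budgets} $\beta_1,\dots,\beta_q$ between $0$ and $\sum_i|\mathcal I_i|$.}
{Are there pins $v_i\in V_i$ such that, for every $i$, at most $\beta_i$ intervals are pending after step $i$?}

The \emph{size} of an instance is $M=\sum_i(|\mathcal I_i|+|V_i|)$, where intervals are counted with multiplicity. We first show that $\bigoh(t)$ steps can check a formula of size $t^2$. The point is that a single budget tests one group of clauses against all groups of variables at once.

\begin{lemma}\label{lem:sat}
Let $t\ge2$. Given a 3-CNF formula with at most $t^2$ variables and at most $t^2$ clauses, one can construct in time $2^{\bigoh(t)}$ an instance of \IC with $4t$ steps and size $2^{\bigoh(t)}$ that is a yes-instance if and only if the formula is satisfiable.
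\end{lemma}

\begin{proof}
Split the variables into $t$ groups of size at most $t$, and do the same with the clauses. Let $s=3^t$. For each variable group, map $[s]$ onto its truth assignments. For $k\in[t]$, let
\[
W_k=\{(t-k)s+1,\dots,(t-k+1)s\},
\]
and map $W_k$ onto the ways of picking one literal from each clause of clause group $k$. The sets $W_k$ partition $[ts]$.

For $j\in[t]$, $u\in[s]$ and $w\in[ts]$, let $g_j(u,w)=1$ if assignment $u$ of variable group $j$ falsifies a literal picked by $w$. Let $g_j(u,w)=0$ in all other cases, including $t<j\le2t$, $u=0$ and $w=0$. The formula is satisfiable if and only if there are $u_1,\dots,u_t\in[s]$ and $w_k\in W_k$ with
\begin{equation}\label{eq:csp}
g_j(u_j,w_k)=0\qquad\text{for all }j,k\in[t].
\end{equation}
For $j\in[2t]$, $u\in[s]$ and $w\in[ts]$, define
\[
\mu_j(u,w)=2+g_j(u,w)-g_j(u-1,w)-g_j(u,w-1)+g_j(u-1,w-1)\in\{0,\dots,4\}.
\]
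These numbers telescope:
\begin{equation}\label{eq:telescope}
\sum_{u'=1}^{u}\sum_{w'=1}^{w}\mu_j(u',w')=2uw+g_j(u,w).
\end{equation}

\emph{Construction.}
Let $A=t(s+1)$ and $\beta=(2s+1)(2ts-A)+2Ats$. There are three kinds of steps.
\begin{itemize}
\item \emph{Variable step $j$} is step $j$, for $j\in[2t]$. With $o_j=-(j-1)s$, its window is $[o_j-s,o_j-1]$. We write its pin as $o_j-u_j$ with $u_j\in[s]$. For each $u\in[s]$, its batch has $2s+1$ copies of the \emph{short} interval $[o_j-s,o_j-u]$. For each $u\in[s]$ and $w\in[ts]$, it also has $\mu_j(u,w)$ copies of the \emph{long} interval $[o_j-u+1,w-1]$.
\item \emph{Test step $k$} is step $2t+2k-1$, for $k\in[t]$. Its window is $W_k$, we call its pin $w_k$, and its budget is $\beta$. For each $w\in[ts]$, its batch has $2A$ copies of $[w,ts+t]$.
\item \emph{Reset step $k$} is step $2t+2k$, for $k\in[t]$. Its window is $\{ts+k\}$ and its batch is empty.
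\end{itemize}
The budget of a variable or reset step is the total number of intervals, so it imposes no constraint. The windows are disjoint, $\beta$ lies in the allowed range, and the size is $2^{\bigoh(t)}$.

\emph{Correctness.}
Fix any pins in the windows. We count the intervals pending after test step~$k$.

A short interval of variable step $j$ lies inside the window of that step, and contains its pin exactly when $u\le u_j$. So $(2s+1)(s-u_j)$ of them are pending.

A long interval of variable step $j$ misses the pin of that step exactly when $u\le u_j$. Later variable pins lie to its left, and reset pins lie to its right. It misses a test pin $w_{k'}$ exactly when $w\le w_{k'}$. Since $w_1>\dots>w_t$, it is pending exactly when $u\le u_j$ and $w\le w_k$. By~\eqref{eq:telescope}, there are $2u_jw_k+g_j(u_j,w_k)$ such intervals.

The batches of earlier test steps have been removed by the reset pins, and $2A(ts-w_k)$ intervals of test step $k$ are pending. With $\sigma=\sum_{j=1}^{2t}u_j$, the total is
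\begin{align}
&(2s+1)(2ts-\sigma)+2\sigma w_k+2A(ts-w_k)+\sum_{j=1}^{t}g_j(u_j,w_k)\notag\\
&\qquad=\beta+(2w_k-2s-1)(\sigma-A)+\sum_{j=1}^{t}g_j(u_j,w_k).\label{eq:pending}
\end{align}

Given a solution of~\eqref{eq:csp}, set $u_{t+j}=s+1-u_j$ for $j\in[t]$. Then $\sigma=A$, and all budgets are met. Conversely, suppose all budgets are met. By~\eqref{eq:pending}, $(2w_k-2s-1)(\sigma-A)\le0$ for every $k$. The first factor is positive for $k=1$, as $w_1\ge s+1$, and negative for $k=t$, as $w_t\le s$. Hence $\sigma=A$, and~\eqref{eq:pending} now gives~\eqref{eq:csp}.
\end{proof}

In the second reduction each step becomes one block. Two scenarios compare a pin with the two endpoints of an interval, and the third enforces the order of the steps.

\begin{lemma}\label{lem:stf}
Given an instance of \IC with $q$ steps and size $M$, one can construct in time $(2^qM)^{\bigoh(1)}$ an equivalent instance of \STF with three ranked scenarios and $\bigoh(2^qM^2)$ players.
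\end{lemma}

\begin{proof}
First add $\beta_i+q+1$ copies of the interval $V_i$ to batch $i$, for each $i$, keeping the budgets. A pin in $V_i$ removes these copies at once, and any other pin exceeds the budget. So the answer is unchanged, and any integer pins that meet the budgets now lie in their windows. The new size $M'$ is $\bigoh(M^2)$, since $q\le M$.

\emph{Players.}
Let $h$ be the least integer with $2^h>2M'$, and let $r=h+q+2$. With $\beta_0=0$, define
\[
e_{h+i}=\beta_i+q-i\quad(0\le i\le q),\qquad e_j=0\quad\text{for all other }j.
\]
Then $e_j<M'$ and $e_j<2^j$ for all $j$. Every player of $U$ has a \emph{level} in $\{0,\dots,r-1\}$. We create:
\begin{itemize}
\item a \emph{captain} $c_j$ of level $j$, for each $j$;
\item a \emph{selector} $v$ of level $h$, for each $v\in V_1\cup\dots\cup V_q$;
\item an \emph{interval player} of level $h+i$, for each interval of batch $i$;
\item as many \emph{fillers} of level $j$ as are needed for that level to have $2^j+e_j-e_{j-1}$ players.
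\end{itemize}
The number of fillers is non-negative. Indeed, a level $j<h$ has one non-filler, and a level $j\ge h$ has at most $M'+1\le 2^j-e_{j-1}$. For every level $j$,
\begin{equation}\label{eq:levels}
\text{exactly $2^{j+1}-1+e_j$ players have level at most $j$.}
\end{equation}
In particular $|U|=2^r-1$, and together with \winner there are $n=2^r=\bigoh(2^qM^2)$ players.

\emph{Scenarios.}
In $D_3$, a higher level is stronger, and the captain is the strongest player of its level. The set $G_3$ consists of the captains.

In $D_1$ and $D_2$, the order from weakest to strongest is: the fillers, then $c_0,\dots,c_{r-2}$, then the selectors and interval players sorted by increasing key, and finally $c_{r-1}$. A selector $v$ has key $v$ in $D_1$ and $-v$ in $D_2$. An interval player $[\lambda,\rho]$ has key $\lambda$ in $D_1$ and $-\rho$ in $D_2$. A selector beats interval players with the same key. All other ties in the three orders are broken arbitrarily. The set $G_1=G_2$ consists of the captains and the selectors. By construction,
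\begin{equation}\label{eq:contain}
\text{selector $v$ beats $[\lambda,\rho]$ in both $D_1$ and $D_2$ if and only if $\lambda\le v\le\rho$.}
\end{equation}
By Observation~\ref{obs:partition}, it remains to show that a good partition exists if and only if some pins meet the budgets.

\emph{From pins to a partition.}
Put $c_j$ in $S_j$ for every $j$. For $i\in[q]$, put the selector $v_i$ and the intervals removed in step $i$ in $S_{h+i}$. Put all other selectors in $S_h$, and the intervals that are never removed in $S_{r-1}$. So far $|S_j|\le2^j$, and $S_j$ contains only players of level at most $j$.

At most $e_j$ players of level at most $j$ have been put in blocks after $S_j$. For $j=h+i$ with $0\le i\le q$, they are the $q-i$ later selectors and the intervals pending after step $i$. For other $j$ there are none. By~\eqref{eq:levels}, we can therefore complete $S_0,S_1,\dots$ in this order, bringing $S_j$ to size $2^j$ with unused fillers of level at most $j$.

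Now $\best_3(S_j)=c_j$ for all $j$. In both $D_1$ and $D_2$, the top of $S_{h+i}$ for $i\in[q]$ is $v_i$, by~\eqref{eq:contain}. The top of $S_{r-1}$ is $c_{r-1}$, and the top of any other block is its captain or a selector. So the partition is good.

\emph{From a partition to pins.}
In a good partition, the top of each block in $D_3$ is a captain. There are $r$ blocks and $r$ captains. So each block has exactly one captain, and the block of $c_j$ contains only players of level at most $j$.

We claim that $c_j\in S_j$. Suppose this holds for $c_0,\dots,c_{j-1}$. The block of $c_j$ then has size at least $2^j$, and by~\eqref{eq:levels} at most $2^j+e_j<2^{j+1}$. So it is $S_j$. Call a player \emph{late at $j$} if its level is at most $j$ but it lies outside $S_0\cup\dots\cup S_j$. By~\eqref{eq:levels}, exactly $e_j$ players are late at $j$.

Let $i\in[q]$. Batch $i$ has more than $e_{h+i}$ intervals, so one of them is not late at $h+i$, and it lies in $S_{h+i}$. The only captain who beats it in $D_1$ or $D_2$ is $c_{r-1}$, who is in another block. Hence $\best_1(S_{h+i})$ and $\best_2(S_{h+i})$ are selectors. All selectors in $S_{h+1},\dots,S_{h+q}$ are late at $h$, and $e_h=q$. So each $S_{h+i}$ has exactly one selector $v_i$, which is its top in both $D_1$ and $D_2$.

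Use $v_1,\dots,v_q$ as pins. An interval in $S_{h+i'}$, for $i'\in[q]$, has arrived by step $i'$ and contains $v_{i'}$ by~\eqref{eq:contain}. So it is removed by the end of step $i'$. Consequently, every interval pending after step $i$ is late at $h+i$. The selectors $v_{i+1},\dots,v_q$ are also late at $h+i$. Thus at most $e_{h+i}-(q-i)=\beta_i$ intervals are pending after step $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Given a formula with at most $\nu$ variables and at most $\nu$ clauses, where $\nu\ge2$, apply Lemmas~\ref{lem:sat} and~\ref{lem:stf} with $t=\lceil\sqrt\nu\,\rceil$. In time $2^{\bigoh(t)}$ we obtain an equivalent instance with three ranked scenarios and $\log n=\Theta(t)$. An $n^{o(\log n)}$-time algorithm would decide the formula in time $2^{o(t^2)}=2^{o(\nu)}$, contradicting Proposition~\ref{prop:eth}.
\end{proof}

\section{Algorithms for Any Number of Scenarios}\label{sec:many}

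In this section the scenarios need not be ranked, and their feedback sets may differ.

\begin{theorem}\label{thm:fvs}
Let $k\ge1$. \STF with $m$ scenarios, each of FVS number at most $k$, can be solved in time $n^{\bigoh(mk\log n)}$.
\end{theorem}

\begin{theorem}\label{thm:fas}
Let $k\ge1$. \STF with $m$ scenarios, each of FAS number at most $k$, can be solved in time $(mk)^{\bigoh(mk)}n^{\bigoh(1)}$.
\end{theorem}

Before the proofs, we show that bounding $k$ alone is not enough.

\begin{lemma}\label{lem:nphard}
When $m$ is part of the input, \STF is NP-hard even if every scenario is ranked and has FAS number at most one.
\end{lemma}

\begin{proof}
Let $(H,\kappa)$ be an instance of \textsc{Vertex Cover} with at least one edge and $\kappa\le|V(H)|$. Let $n$ be the least power of two with $n\ge2|V(H)|+2$. The players are \winner, a rival $c$, the vertices of $H$, a set $F$ of $n/2-1-\kappa$ further players, and dummies that bring the total to $n$.

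For every set $A$ that is an edge of $H$ or a singleton subset of $F$, create a scenario as follows. Order the players from strongest to weakest as \winner, then $A$, then $c$, then the rest, and reverse the arc between \winner and $c$. A partition with the required block sizes is good exactly when the block of $c$ meets every such $A$. This means that the block contains $F$ and a vertex cover of $H$. As the largest block has size $n/2$, this is possible if and only if $H$ has a vertex cover of size at most $\kappa$.
\end{proof}

Both algorithms follow one scheme. For each scenario $D_i$ we fix a set $X_i$ of players containing \winner. Given the leaves occupied by $X_i$, the \emph{spine} $T_i$ is the union of their paths to the root. The components of $T-V(T_i)$ are the \emph{pendant subtrees}. We will define \emph{$i$-certificates}, each of which gives every leaf a list of permitted players, with the following property.
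\begin{itemize}
\item[$(\ast)$] Every seeding under which \winner wins in $D_i$ respects the lists of some $i$-certificate such that \winner wins in $D_i$ under \emph{all} seedings respecting those lists.
\end{itemize}
For each choice of one certificate per scenario, we intersect the $m$ lists at every leaf and look for a perfect matching between leaves and permitted players. If we find one, we evaluate this seeding in all scenarios and accept if \winner always wins. By $(\ast)$, this algorithm is correct.

\begin{proof}[Proof of Theorem~\ref{thm:fvs}]
Find a feedback vertex set of $D_i$ of size at most $k$ in time $n^{\bigoh(k)}$, and add \winner to obtain $X_i$. An $i$-certificate names a distinct leaf for each player of $X_i$. For each of the at most $(k+1)r$ pendant subtrees, it also names one of its leaves and a player outside $X_i$. A named leaf permits only its named player. Every other leaf of a pendant subtree permits the players outside $X_i$ who lose in $D_i$ to the named player of that subtree.

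Since $D_i-X_i$ is acyclic, every seeding respects the certificate that records the positions of $X_i$ and the strongest player of each pendant subtree. Under any seeding that respects this certificate, the named players win their pendant subtrees, so all winners on the spine are the same. This proves $(\ast)$. Each scenario has $n^{\bigoh(k\log n)}$ certificates, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fas}]
By branching on directed triangles, we find in time $3^kn^{\bigoh(1)}$ at most $k$ arcs whose reversal turns $D_i$ into a linear order $\succ_i$. Let $X_i$ consist of their endpoints and \winner, so $|X_i|\le2k+1$. Every match involving a player outside $X_i$ follows $\succ_i$.

The \emph{types} of $D_i$ are the singletons of $X_i$ and the \emph{runs}, that is, the maximal sets of $\succ_i$-consecutive players outside $X_i$. There are at most $4k+3$ types, and they are ordered by $\succ_i$. The type of the winner of a match is determined by the types of its two players.

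Split the spine into \emph{segments}. A segment starts at its \emph{bottom}, which is a leaf of $T_i$ or a node with two children in $T_i$. It extends upwards as far as possible through nodes with only one child in $T_i$. There are $2|X_i|-1\le4k+1$ segments. The \emph{territory} of a segment is the set of leaves of the pendant subtrees attached to it.

Every match in these subtrees, and every match on the segment above its bottom, involves a player outside $X_i$. So the winner at the top of the segment is the $\succ_i$-strongest among the winner at its bottom and the players in its territory. By induction up the spine, the type of the overall winner is determined by the positions of $X_i$ and the strongest type in each non-empty territory.

An $i$-certificate records this information. It names a distinct leaf for each player of $X_i$, which permits only that player. For each non-empty territory it names a run and one leaf of the territory, which permits the players of that run. The other leaves of the territory permit the players of that run and of all weaker runs. Since $\{\winner\}$ is a type, $(\ast)$ holds.

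The $m$ certificates together name a sequence of at most $K=m(6k+2)$ leaves, possibly with repetitions. Automorphisms of $T$ preserve the overall winner in every scenario, so we need this sequence only up to automorphism. For each leaf after the first, guess a nearest earlier leaf and the height of their lowest common ancestor. If that height is zero, the leaves coincide. Otherwise, the child subtree of the ancestor that contains the new leaf contains no earlier leaf. All its leaves are equivalent under automorphisms fixing the earlier ones, so we may take any of them.

Including the choice of runs, we therefore examine $(K(r+1))^{\bigoh(K)}$ tuples of certificates. For every positive integer $d$ we have $(r+1)^d\le d!\,e^{r+1}\le 3d^dn^2$. So the number of tuples is $K^{\bigoh(K)}n^{\bigoh(1)}$, and each is processed in polynomial time.
\end{proof}

\section{Application to Correlated Outcomes}

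In \textsc{Probabilistic Tournament Fixing}, as studied in~\cite{BGRS24}, the matches are independent. Scenarios can also express outcomes that depend on a common unknown, such as the playing conditions. Suppose exactly one of $D_1,\dots,D_m$ occurs, with given rational probabilities. In \textsc{Correlated TF}, we ask for a seeding under which \winner wins with probability at least a given $p^*>0$.

\begin{corollary}
Theorems~\ref{thm:two}, \ref{thm:three}, \ref{thm:fvs} and~\ref{thm:fas} hold for \textup{\textsc{Correlated TF}} under the same assumptions, up to factors polynomial in the input length.
\end{corollary}

\begin{proof}
For the algorithms we use the enumeration from~\cite{BGRS24}: solve \STF on every set of scenarios of total probability at least $p^*$. The factor $2^m$ is absorbed by each of the running times. For the lower bound, give the three scenarios equal probability and set $p^*=1$.
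\end{proof}

\section{Concluding remarks and future work}

For fixed $m$ and fixed FVS number $k\ge1$, \STF is polynomial when $m=1$~\cite{Zehavi23}, and under ETH its optimal running time is $n^{\Theta(\log n)}$ when $m\geq3$. For $m=2$, our polynomial algorithm covers only ranked scenarios. We do not know whether two scenarios of arbitrary bounded FVS number can be handled in polynomial time. Lemma~\ref{lem:quadrant} uses the fact that all blocks accept the same leaders, and this fails when different pendant subtrees face different exceptional players.

It would also be interesting to know whether the factor $mk$ in the exponent of Theorem~\ref{thm:fvs} is necessary, and whether two ranked scenarios admit an algorithm whose polynomial has small degree.

\end{document}
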